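# Independent Execution of Boltzmann Marginals in Multi-Agent KL Control with Low-Complexity Costs: An Invertibility Criterion and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-agent Markov decision process (MDP) with Kullback-Leibler (KL) control cost, the optimal joint policy is a correlated Boltzmann distribution. This paper determines when $n$ agents can instead sample its marginals independently. The agents observe the joint state and have finite local state spaces. Their uncontrolled dynamics are independent, irreducible and have self-loops, and their initial states are independent with full support. The state cost has bounded differences and gradient width $w$, and need not be convex or symmetric. If the local uncontrolled transition matrices have bounded inverses, independent execution loses $O(\sqrt{nw})$ in total discounted cost, and $O(w)$ when the cost is semiconcave. Both rates are sharp. For interactions through averages over $d$ neighbors, they give per-agent losses of $O(d^{-1/4})$ and $O(d^{-1/2})$. Conversely, for every singular transition matrix in this class, some cost of width $O(\sqrt n)$ causes a loss linear in $n$. We also compute the bias that independent rollouts introduce into optimistic policy iteration, and remove it with a one-step tabular update.

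## 1 Introduction

Take the Stag-Hare gridworld of [1, 3] with $n$ hunters and two stags, and suppose that catching a stag requires a large share of the team. An uncontrolled hunter stays in its cell with probability $0.9$ and otherwise steps to an adjacent cell. The team pays a cost for its joint position and a KL cost for departing from these dynamics. From a balanced position, the optimal joint policy may push everyone toward the first stag or everyone toward the second, with equal probability. Hunters who sample their own marginals of this policy independently do neither.

Nakhleh, Eksin and Ekin [1] decentralize optimistic policy iteration through such marginals. In their scheme, `KLC-OPI`, each agent computes the joint Boltzmann policy from its value estimate and executes its own marginal. Their analysis treats the resulting trajectories as samples of the joint policy. This leaves open what agents achieve when their random choices are independent.

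We show that for large teams the answer depends on whether the uncontrolled transition matrix of a single agent is invertible. The independent noise in the agents' earlier moves is recorded in the current joint state, which everyone observes. An invertible matrix passes this noise on to every choice that the team has to make next. At typical states the noise then favors one joint plan over its competitors, and the optimal joint policy is close to a product. A singular matrix can hide a choice from the current state, so that a tie persists forever.

The results concern costs of low complexity, measured by a width $w$ (Assumption 3.3). Lipschitz costs of the empirical distribution have $w=O(\sqrt n)$, and Lipschitz costs of neighborhood averages on a $d$-regular graph have $w=O(n/\sqrt d)$. Throughout, the local dynamics are independent and irreducible with self-loops, and the initial sub-states are independent with full support. We prove the following.

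- With uniformly invertible dynamics, independent execution loses $O(\sqrt{nw})$ against the best correlated policy, and $O(w)$ for semiconcave costs (Theorem 4.2). This holds for every discount factor and every bounded interaction strength.
- With any singular dynamics, the loss can be of order $n$ although $w=O(\sqrt n)$ (Theorem 6.1).
- Neither rate can be improved (Theorem 6.3).

The constants are independent of $n$ and polynomial in the horizon, but they grow quickly with the size of a local state space. The results therefore describe large teams.

## 2 Related Work and Contributions

### 2.1 KL Control and Independent Execution

KL control and its Boltzmann policies are due to Todorov [2], and the multi-agent Stag-Hare model appears in [3]. One-step gaps between correlated and independent policies are well documented; see [4, 5] for recent examples. We study what happens to such gaps along the trajectory that the independent agents generate.

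Jackson and Lacker [6] show that good distributed controls exist for heterogeneous diffusions under convexity or smallness assumptions. Lacker, Mukherjee and Yeung [7] approximate strongly log-concave measures by a single product measure. These works choose the product policy by optimization or by a separate construction. The product of the marginals is a different object: it minimizes the KL divergence in the direction opposite to the one that measures the control loss [7, Section 1.3.1]. For non-convex exchangeable diffusions, Cardaliaguet and Souganidis [8] prove propagation of chaos from an open dense set of initial laws, on which the limiting optimizer is unique. Theorem 4.2 needs no convexity, exchangeability or uniqueness.

### 2.2 Low-Complexity Measures and Random Fields

Gibbs measures whose potentials have low gradient complexity are close to *mixtures* of product measures [9, 10, 11]. Augeri [12] bounds the mean-field error of the free energy by a Rademacher width. Assumption 3.3 is modeled on Remark 2.13 there, and Lemma 4.4(b) is a dynamic version of that bound. A mixture representation does not suffice here, because the product of the marginals of a mixture can be far from every component.

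The idea that a random field selects one phase comes from statistical physics; see Aizenman and Wehr [13] and Chatterjee [14]. Bounding an averaged response to tilts by a width appears in Eldan's work [10]. Pinning arguments [15] also remove correlations, but they need observations drawn from the measure itself, whereas our states are generated by a different policy. Our contribution is to show that the agents' own sampling noise acts as a selecting field, to identify invertibility as the exact condition for this, and to find the rates.

## 3 Multi-Agent MDPs With KL Control Cost

### 3.1 Joint and Product Policies

There are $n$ agents with sub-states in $[k]=\{1,\dots,k\}$, and $\mathcal S=[k]^n$. Let $s^{i\to b}$ denote $s$ with its $i$-th coordinate set to $b$. The uncontrolled dynamics are $P_0(x|s)=\prod_iP_i(s_i,x_i)$.

**Assumption 3.1.** Each $P_i$ is irreducible, has a positive diagonal, and has all nonzero entries at least $p>0$. The initial law is $\rho=\bigotimes_i\rho_i$, with $\rho_i(a)\ge p$ for all $i$ and $a$.

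**Assumption 3.2.** Each $P_i$ is invertible, with $\|P_i^{-1}\|_{\infty}\le R$.

If all diagonal entries are at least $1-\varepsilon>1/2$, diagonal dominance gives Assumption 3.2 with $R=1/(1-2\varepsilon)$. The gridworld dynamics above satisfy it with $R=1.25$.

A joint policy assigns to each $s$ a law $\pi(\cdot|s)\ll P_0(\cdot|s)$. Its one-step cost is
$$q(s,\pi)=C(s)+D_{KL}(\pi(\cdot|s)\,\|\,P_0(\cdot|s)),$$
and $V^\pi$ is its value function for the discount factor $\gamma\in(0,1)$. The optimal Bellman operator and the greedy policy are [1, 2]
$$\mathcal TV=C-\ln P_0e^{-\gamma V},\qquad \pi_V(x|s)=\frac{P_0(x|s)e^{-\gamma V(x)}}{(P_0e^{-\gamma V})(s)}.\tag{1}$$
The operator $\mathcal T$ is a $\gamma$-contraction in the sup norm. Its fixed point is $V^*$, and $\pi^*=\pi_{V^*}$. By (1), every law $\pi\ll P_0(\cdot|s)$ satisfies
$$C(s)+D_{KL}(\pi\|P_0(\cdot|s))+\gamma\mathbb E_\pi V^*-V^*(s)=D_{KL}(\pi\|\pi^*(\cdot|s)).\tag{2}$$
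Summing (2) along the trajectory $(s_t)$ of a policy $\sigma$ started from $\rho$ gives
$$\mathrm{Loss}(\sigma):=\mathbb E_\rho[V^\sigma-V^*]=\sum_{t\ge0}\gamma^t\,\mathbb E\,D_{KL}(\sigma(\cdot|s_t)\|\pi^*(\cdot|s_t)).\tag{3}$$

We identify product laws on $\mathcal S$ with points of $\mathcal M=\Delta([k])^n\subset\mathbb R^{n\times k}$. The point mass at $s$ is $\delta_s$, and $|\cdot|$ is the Euclidean norm. A *product policy* has $\sigma(\cdot|s)\in\mathcal M$ for all $s$.

### 3.2 The Width of the State Cost

The width of a bounded set $\mathcal F\subset\mathbb R^{n\times r}$ is $\omega(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\langle f,\epsilon\rangle$, where $\epsilon$ has independent uniform signs.

**Assumption 3.3.** There are a function $\bar C:\mathcal M\to\mathbb R$ with $C(s)=\bar C(\delta_s)$, and a compact convex symmetric set $\mathcal G\subset[-\beta,\beta]^{n\times k}$ with $\omega(\mathcal G)\le w$, such that
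$$\bar C(v)-\bar C(u)\le\max_{g\in\mathcal G}\langle g,v-u\rangle\qquad\text{for all }u,v\in\mathcal M.$$

We then say that $C$ has width $w$. We call $C$ *semiconcave* if, in addition, $\bar C(u)-\beta|u|^2$ is concave. We may always take $w\le\beta kn$.

**Lemma 3.4.** (a) (Maurer [16]) Let $\mathcal F$ be a bounded set of tuples $(f_1,\dots,f_n)$ with $f_i\in\ell_2$, and let $\phi_i:\ell_2\to\mathbb R$ be $L$-Lipschitz. Then
$$\mathbb E\sup_{f}\sum_i\epsilon_i\phi_i(f_i)\le\sqrt2\,L\;\mathbb E\sup_f\sum_{i,j}\epsilon_{ij}f_{ij}.$$
(b) If $d_1,\dots,d_n\in[-1,1]^r$ are martingale differences and $\mathcal F\subset\mathbb R^{n\times r}$ is bounded, then $\mathbb E\sup_{f\in\mathcal F}\langle f,d\rangle\le r\,\omega(\mathcal F)$.

*Proof of (b).* Fix a coordinate $a$. Given $d$, draw independent signs $\epsilon_i$ with means $d_i(a)$. For every nonempty $I$ we have $\mathbb E\prod_{i\in I}\epsilon_i=\mathbb E\prod_{i\in I}d_i(a)=0$, so the signs are unconditionally independent and uniform. Jensen's inequality gives
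$$\mathbb E\sup_f\sum_if_i(a)d_i(a)\le\mathbb E\sup_f\sum_if_i(a)\epsilon_i\le\omega(\mathcal F).$$
Sum over $a$. ∎

**Example 3.5 (network costs).** Let $W$ be a doubly stochastic $n\times n$ matrix. Let each $c_i(a,\cdot):\Delta([k])\to[-1,1]$ be 1-Lipschitz in $\ell_1$, and put
$$\bar C(u)=\sum_{i,a}u_i(a)\,c_i\big(a,(Wu)_i\big).$$
Agent $i$ thus contributes a cost that depends on its sub-state and on the empirical distribution of its neighbors. We have
$$\bar C(v)-\bar C(u)\le\langle c(\cdot,Wv),v-u\rangle+\max_{\|\zeta\|_\infty\le1}\langle W^{\top}\zeta,v-u\rangle.$$
The sets $\{Wv\}$ and $\{W^\top\zeta\}$ have width at most $k\sqrt n\|W\|_F$, and Lemma 3.4(a) applies to $\{c(\cdot,Wv)\}$. Taking the symmetric convex hull at most doubles the width and adds $2\sqrt{nk}$. Since $\|W\|_F\ge1$, we get $w=O_k(\sqrt n\,\|W\|_F)$.

This is $O_k(n/\sqrt d)$ on a $d$-regular graph and $O_k(\sqrt n)$ on the complete graph. If the $c_i$ have bounded second derivatives, the cost is semiconcave with $\beta$ independent of $n$.

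## 4 Independent Execution of the Boltzmann Marginals

### 4.1 The Scheme Description

Agent $i$ holds its own value estimate $V_i$. At the joint state $s$, it draws its next sub-state from the $i$-th marginal $\sigma_i(\cdot|s)$ of $\pi_{V_i}(\cdot|s)$, using private randomness. The team therefore follows the product policy $\sigma=\bigotimes_i\sigma_i$. We write $\sigma^*$ for this policy when every $V_i$ equals $V^*$.

**Remark 4.1.** Under Assumption 3.2, an agent can compute $\sigma_i^*$ without summing over joint successors. By (1),
$$\sigma_i^*(a|s)=P_i(s_i,a)\,(P_i^{-1}h)(a),\qquad h(b)=\exp\big[(C-V^*)(s^{i\to b})-(C-V^*)(s)\big].$$
This is the discrete Tweedie formula used in diffusion models [19].

### 4.2 Asymptotic Optimality

Our main result bounds the loss of this rule against the best correlated policy.

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold, and let $\|V_i-V^*\|_\infty\le\eta\le1$ for all $i$. There is a constant $K$, depending only on $k,p,R,\beta$, such that*
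$$\mathrm{Loss}(\sigma)\le\frac{K}{(1-\gamma)^5}\big(\sqrt{nw}+n\eta\big).$$
*If the cost is semiconcave, then*
$$\mathrm{Loss}(\sigma)\le\frac{K}{(1-\gamma)^5}\big(w+n\eta^2\big).$$

The proof first shows that a sample $X\sim\pi^*(\cdot|s)$ resembles a sample from a product law with a random tilt $Y(X)$. The tilt represents the team's plan and lies in a set of small width. If the plan is uncertain, then moving one agent changes the expected plan in a definite direction. The sum of these responses over the agents is bounded by the width, so the plan is nearly certain.

Below, $K$ denotes constants that depend only on $k,p,R,\beta$ and may change from line to line. Put $\bar w=w(1-\gamma)^{-5/2}$. A set of vectors indexed by the agents, with at most $K$ coordinates per agent, is *thin* if its entries are bounded by $K$ and its width is at most $K\bar w$. Convex hulls and products of two thin sets are thin. By Lemma 3.4(a), so are images under agent-by-agent maps with bound and Lipschitz constant $K$.

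For $X\sim\pi$, let $\xi_i$ be the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. We call the random point $\xi\in\mathcal M$ the *sequential law* of $X$. The rows of $\delta_X-\xi$ are martingale differences, and $\mathbb E\xi$ is the vector of marginals of $\pi$. The chain rule gives
$$D_{KL}(\pi\|v)=\mathbb E\,D_{KL}(\xi\|v)\qquad\text{for }v\in\mathcal M.\tag{4}$$

**Lemma 4.3.** *We have $|V^*(s^{i\to b})-V^*(s)|\le K$ for all $s,i,b$. The same bound holds for a single agent with time-dependent state costs in $[-\beta,\beta]$.*

*Proof.* Changing one sub-state changes $C$ by at most $2\beta$. Fix $i$, write $s=(b,y)$ with $b=s_i$, and let $Z_b(y)=e^{-V^*(b,y)}$. Let $P_{-i}$ be the uncontrolled dynamics of the other agents. The operator
$$(A\phi)(y)=e^{-C(1,y)}\sum_{y'}P_{-i}(y'|y)\,\phi(y')^\gamma$$
is monotone and subadditive on positive functions, and $A(\theta\phi)=\theta^\gamma A\phi$. By (1),
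$$Z_b\le e^{2\beta}\sum_aP_i(b,a)AZ_a,\qquad Z_b\ge pe^{-2\beta}AZ_a\quad\text{if }P_i(b,a)>0.$$
Any two sub-states are joined by a path of exactly $k$ steps. Iterating $k$ times gives, for all $a$ and $b$,
$$(pe^{-2\beta})^kA^kZ_a\le Z_b\le e^{2\beta k}\sum_{a'}A^kZ_{a'}.$$
Hence $Z_b/Z_{b'}\le ke^{4\beta k}p^{-k}$. For a single agent, use $A\phi=\phi^\gamma$ and compare times $t$ and $t+k$. ∎

Consequently, there is a constant $\kappa\in(0,p]$ with the following property. Under $\pi^*(\cdot|s)$, conditionally on any set of other coordinates, $X_i=a$ has probability at least $\kappa$ whenever $P_i(s_i,a)>0$.

We next compare the MDP with a deterministic problem on $\mathcal M$. A *flow* from $u\in\mathcal M$ is a collection of laws $F_{i,t}$ on the support of $P_i$, with first marginal $u_{i,t}$, second marginal $u_{i,t+1}$, and $u_0=u$. Define
$$\mathcal E(F)=\sum_{t\ge0}\gamma^t\sum_{i,b,a}F_{i,t}(b,a)\ln\frac{F_{i,t}(b,a)}{u_{i,t}(b)P_i(b,a)},\qquad U(u)=\min_F\Big[\mathcal E(F)+\sum_{t\ge0}\gamma^t\bar C(u_t)\Big].$$
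The flows from $u$ form a compact convex set in the product topology, and $\mathcal E$ is continuous and convex on it. Let $\mathcal M_s=\{v\in\mathcal M:v\ll P_0(\cdot|s)\}$. Dynamic programming gives
$$U(\delta_s)=C(s)+\min_{v\in\mathcal M_s}\Psi_s(v),\qquad\Psi_s(v):=D_{KL}(v\|P_0(\cdot|s))+\gamma U(v).\tag{5}$$
For $y\in\mathbb R^k$, define the local soft minimum and the local Boltzmann kernel by
$$L_i(y)(b)=-\ln\sum_aP_i(b,a)e^{-y(a)},\qquad B_i(y)(b,a)=P_i(b,a)\,e^{-y(a)+L_i(y)(b)}.$$

**Lemma 4.4.** *(a) There is a compact convex thin set $\mathcal Y\subset\mathbb R^{n\times k}$ such that $\gamma U(v)-\gamma U(u)\le\max_{Y\in\mathcal Y}\langle Y,v-u\rangle$ for all $u,v\in\mathcal M$.*

*(b) For every $s$ and every $\pi\ll P_0(\cdot|s)$ with sequential law $\xi$,*
$$\big|D_{KL}(\pi\|\pi^*(\cdot|s))-\big(\mathbb E\Psi_s(\xi)-\min\Psi_s\big)\big|\le K\bar w.$$

*(c) If the cost is semiconcave, then $U(u)-\beta k(1-\gamma)^{-1}|u|^2$ is concave.*

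*Proof.* (a) Let $g=(g_t)$ be a sequence in $\mathcal G$. Minimizing $\mathcal E(F)+\sum_t\gamma^t\langle g_t,u_t\rangle$ splits into $n$ single-agent problems. The minimum is $\langle\Phi_0(g),u\rangle$, where $\Phi$ is the bounded solution of
$$\Phi_{i,t}=g_{i,t}+L_i(\gamma\Phi_{i,t+1}).$$
Let $F$ be optimal for $U(u)$, and let $F'$ range over flows from $v$, with marginals $u'_t$. Assumption 3.3 and the minimax theorem for continuous convex-concave functions on compact convex sets [17] give
$$\begin{aligned}U(v)-U(u)&\le\min_{F'}\max_g\Big[\mathcal E(F')-\mathcal E(F)+\sum_t\gamma^t\langle g_t,u'_t-u_t\rangle\Big]\\&=\max_g\Big[\langle\Phi_0(g),v\rangle-\mathcal E(F)-\sum_t\gamma^t\langle g_t,u_t\rangle\Big]\le\max_g\langle\Phi_0(g),v-u\rangle.\end{aligned}$$
Let $\mathcal Y$ be the closed convex hull of the vectors with rows $\gamma(\Phi_{i,0}-\Phi_{i,0}(1))$. Subtracting a constant from a row does not change the inner product with $v-u$. The entries are bounded by Lemma 4.3.

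Since $L_i$ is nonexpansive in the sup norm,
$$\|\Phi_{i,0}(g)-\Phi_{i,0}(g')\|_\infty\le\sum_t\gamma^t|g_{i,t}-g'_{i,t}|\le(1-\gamma)^{-1/2}\Big(\sum_t\gamma^t|g_{i,t}-g'_{i,t}|^2\Big)^{1/2}.$$
The sequences $(\gamma^{t/2}g_t)_t$ have width at most $w/(1-\sqrt\gamma)$. Lemma 3.4(a) now yields
$$\omega(\mathcal Y)\le Kw(1-\gamma)^{-3/2}=K(1-\gamma)\bar w.$$

(b) Put $\hat V(x)=U(\delta_x)$. Use (4), part (a), and Lemma 3.4(b) with $\pm(\delta_X-\xi)$ to obtain
$$\big|D_{KL}(\pi\|P_0(\cdot|s))+\gamma\mathbb E_\pi\hat V-\mathbb E\Psi_s(\xi)\big|\le K(1-\gamma)\bar w.\tag{6}$$
A product law is its own sequential law, so the minimum of $\mathbb E\Psi_s(\xi)$ over $\pi$ is $\min\Psi_s$. Thus (5) and (6) imply $\|\mathcal T\hat V-\hat V\|_\infty\le K(1-\gamma)\bar w$. By contraction, $\|\hat V-V^*\|_\infty\le K\bar w$. Substitute this bound, (5) and (6) into (2).

(c) Every flow is generated by a sequence of local transition kernels. For fixed kernels, $\mathcal E$ is linear in $u$, and $u\mapsto u_t$ is linear with Euclidean norm at most $\sqrt k$. Hence $\bar C(u_t)-\beta k|u|^2$ is concave in $u$. Sum over $t$ with weights $\gamma^t$ and take the infimum over the kernels. ∎

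From now on $X\sim\pi^*(\cdot|s)$, and $\xi$ is its sequential law. We write $\mathbb E_s$ and $\mathrm{Var}_s$ for expectation and variance at fixed $s$. Let $Q(s,Y)\in\mathcal M_s$ have rows $B_i(Y_i)(s_i,\cdot)$. The next lemma recovers the tilt from $X$ alone, which will allow us to compare different values of $s$.

**Lemma 4.5.** *For every $\lambda\in\mathcal M$ there is a map $Y:\mathcal S\to\mathcal Y$ such that, when $s\sim\lambda$,*
$$\mathbb E\,|\xi-Q(s,Y(X))|^2\le K\bar w.$$

*Proof.* Write $L(Y)=(L_i(Y_i))_i$. For $v\in\mathcal M_s$,
$$D_{KL}(v\|Q(s,Y))=D_{KL}(v\|P_0(\cdot|s))+\langle Y,v\rangle-\langle L(Y),\delta_s\rangle.\tag{7}$$
By Lemma 4.4(a),
$$\min\Psi_s-\Psi_s(\xi)\le\min_{v\in\mathcal M_s}\max_{Y\in\mathcal Y}\big[D_{KL}(v\|Q(s,Y))-D_{KL}(\xi\|Q(s,Y))\big].$$
By (7), the bracket is convex in $v$ and affine in $Y$. Exchanging the minimum and the maximum shows that the right side equals $-\min_YD_{KL}(\xi\|Q(s,Y))$. Lemma 4.4(b) with $\pi=\pi^*(\cdot|s)$ then gives
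$$\mathbb E_s\min_YD_{KL}(\xi\|Q(s,Y))\le\mathbb E_s\Psi_s(\xi)-\min\Psi_s\le K\bar w.\tag{8}$$

Let $Y(x)$ minimize $\langle Y,\delta_x\rangle-\langle L(Y),\lambda\rangle$ over $\mathcal Y$. At $x=X$, this criterion differs from the $Y$-dependent part of (7) at $v=\xi$ by
$$\Gamma(Y)=\langle Y,\delta_X-\xi\rangle+\langle L(Y),\delta_s-\lambda\rangle.$$
So $Y(X)$ attains the minimum in (8) up to $\sup\Gamma+\sup(-\Gamma)$. The sets $\mathcal Y$ and $L(\mathcal Y)$ are thin, so this error has expectation at most $K\bar w$ by Lemma 3.4(b). Apply Pinsker's inequality to each agent. ∎

Fix $\lambda$ and this map. Abbreviate $Y_i=Y_i(X)$ and $Q_i=B_i(Y_i)(s_i,\cdot)$. Define the error of agent $i$ at $s$ as
$$e_i(s)=\mathbb E_s|\xi_i-Q_i|^2+\max_a\sup_\phi\big|\mathbb E_s\big[\phi(Y_i)(\mathbf 1\{X_i=a\}-\xi_i(a))\big]\big|,$$
where $\phi$ ranges over 1-Lipschitz functions bounded by 1. For fixed $s$ and any choices $(a_i,\phi_i)$, the set $\{(\phi_i(Y_i))_i:Y\in\mathcal Y\}$ is thin. Lemma 3.4(b) therefore bounds the sum of the second terms by $K\bar w$. With Lemma 4.5, this gives
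$$\mathbb E_{s\sim\lambda}\sum_ie_i(s)\le K\bar w.\tag{9}$$
If $\phi$ has bound and Lipschitz constant $K$ on the range of $Y_i$, Cauchy–Schwarz gives
$$\big|\mathbb E_s[\phi(Y_i)\mathbf 1\{X_i=a\}]-\mathbb E_s[\phi(Y_i)Q_i(a)]\big|\le Ke_i(s)+\sqrt{e_i(s)\,\mathbb E_s\phi(Y_i)^2}.\tag{10}$$

We now show that uncertainty about the tilt forces a response to the position of a single agent.

**Lemma 4.6.** *Let $s_i=c$, $s'=s^{i\to b}$ and $P_i(c,b)>0$. Put $D=L_i(Y_i)(b)-L_i(Y_i)(c)$. For a constant $\kappa_1>0$ depending only on $k,p,\beta$,*
$$\mathbb E_sD-\mathbb E_{s'}D\ge\kappa_1\mathrm{Var}_s(D)-K\big(e_i(s)+e_i(s')\big).$$

*Proof.* The event $\{X_i=b\}$ has probability at least $\kappa$ at both $s$ and $s'$. By (1), the conditional law of $X$ given this event is the same at the two states. The functions $r=B_i(Y_i)(c,b)$ and $r'=B_i(Y_i)(b,b)$ are Lipschitz in $Y_i$ and at least $1/K$, and
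$$\frac r{r'}=\frac{P_i(c,b)}{P_i(b,b)}\,e^{-D}.\tag{11}$$
Put $\mu=\mathbb E_sD$, $\mu'=\mathbb E_{s'}D$, and
$$A=\mathbb E_s(D-\mu')^2,\qquad A'=\mathbb E_{s'}(D-\mu)^2,\qquad\bar e=e_i(s)+e_i(s').$$
Call a quantity *small* if its absolute value is at most $K\bar e+K\sqrt{\bar e(A+A')}$.

Take $\phi=(D-\mu')/r'$. Its second moment at either state is at most $K(A+A')$. Since $\mathbb E_{s'}[\phi r']=0$, inequality (10) at $s'$ shows that $\mathbb E_{s'}[\phi\mathbf 1\{X_i=b\}]$ is small. By the equality of conditional laws, so is $\mathbb E_s[\phi\mathbf 1\{X_i=b\}]$. By (10) at $s$, so is $\mathbb E_s[\phi r]$. By (11), this means that $\mathbb E_s[xe^{-x}]$ is small for $x=D-\mu'$.

On the bounded range in question, $x-xe^{-x}\ge4\kappa_1x^2$ for some $\kappa_1>0$. Therefore $\mu-\mu'\ge4\kappa_1A$ up to a small term.

Repeat the argument with $\phi=(\mu-D)/r$, starting at $s$ and ending at $s'$, with $x=\mu-D$. This gives $\mu-\mu'\ge4\kappa_1A'$ up to a small term. Averaging the two bounds,
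$$\mu-\mu'\ge2\kappa_1(A+A')-K\bar e-K\sqrt{\bar e(A+A')}\ge\kappa_1(A+A')-K\bar e.$$
Finally, $A\ge\mathrm{Var}_s(D)$. ∎

The following proposition is the central step. It applies to any product policy that keeps some noise on every allowed move.

**Proposition 4.7.** *Let Assumptions 3.1–3.3 hold. Let $(s_t)$ start from $\rho$ and follow a product policy with $\sigma_i(a|s)\ge\kappa':=\kappa e^{-2}$ whenever $P_i(s_i,a)>0$. Then for every $t\ge0$, the sequential law $\xi$ of $X\sim\pi^*(\cdot|s_t)$ satisfies*
$$\mathbb E\,|\xi-\sigma^*(\cdot|s_t)|^2\le K\bar w.$$

*Proof.* Given $s_{t-1}$, the state $s=s_t$ has the product law $\lambda=\sigma(\cdot|s_{t-1})$. For $t=0$, take $\lambda=\rho$. Use the map $Y$ that Lemma 4.5 provides for this $\lambda$.

Fix sub-states $c\ne b$. In Steps 1 and 2, sums run over the agents with $P_i(c,b)>0$. For these agents, put
$$D_i=L_i(Y_i)(b)-L_i(Y_i)(c),\qquad\psi_i(s)=\mathbb E_sD_i,\qquad\varphi_i(s)=\mathrm{Var}_s(D_i).$$
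The vector $\psi(s)$ lies in the convex hull of $\{D(Y):Y\in\mathcal Y\}$. The vector $\varphi(s)$ lies in the convex hull of the vectors with entries $\frac12(D_i(Y)-D_i(Y'))^2$, where $Y,Y'\in\mathcal Y$. Both sets are thin, and neither depends on $s$ or $\lambda$.

*Step 1: sum the responses.* Let $\chi_i=\mathbf 1\{s_{i,t-1}=c\}$ for $t\ge1$, and let $\chi_i=1$ for $t=0$. If $\chi_i=1$, then $\lambda_i(c),\lambda_i(b)\ge\kappa'$. In that case set
$$d_i=\frac{\mathbf 1\{s_i=c\}}{\lambda_i(c)}-\frac{\mathbf 1\{s_i=b\}}{\lambda_i(b)},$$
and otherwise set $d_i=0$. Given the past, the $d_i$ are independent, centered and bounded. Lemma 3.4(b), Lemma 4.6 and (9) give
$$\begin{aligned}K\bar w\ge\mathbb E\sum_id_i\psi_i(s)&=\mathbb E\sum_i\chi_i\big[\psi_i(s^{i\to c})-\psi_i(s^{i\to b})\big]\\&\ge\kappa_1\,\mathbb E\sum_i\chi_i\,\varphi_i(s^{i\to c})-K\bar w.\end{aligned}$$
Here (9) applies because $\mathbb E[\chi_ie_i(s^{i\to a})]\le\mathbb E[e_i(s)]/\kappa'$ for $a\in\{b,c\}$.

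Next, $\varphi_i(s^{i\to c})\ge\mathbf 1\{s_i=c\}\varphi_i(s)$. By Lemma 3.4(b), replacing this indicator by $\lambda_i(c)\ge\kappa'$ changes the expected sum by at most $K\bar w$. Writing $\varphi_i=\varphi_i(s_t)$, we conclude that
$$\mathbb E\sum_i\chi_i\varphi_i\le K\bar w.\tag{12}$$

*Step 2: remove the indicators.* Let $t\ge1$, and let $f_i:[k]\to[0,1]$ be deterministic. Lemma 3.4(b) bounds a supremum over a thin set, so it applies however $\varphi$ depends on the trajectory. For $\tau\ge1$, apply it to $s_\tau$ given $s_{\tau-1}$. Since $\varphi_i\ge0$ and $\sigma_i(a|s)\ge\kappa'P_i(s_i,a)$, we get
$$\mathbb E\sum_i\varphi_if_i(s_{i,\tau})\ge\kappa'\,\mathbb E\sum_i\varphi_i\,(P_if_i)(s_{i,\tau-1})-K\bar w.$$
In the same way, at time zero,
$$\mathbb E\sum_i\varphi_if_i(s_{i,0})\ge p\,\mathbb E\sum_i\varphi_i\max f_i-K\bar w.$$
Start from $f_i=\mathbf 1_{\{c\}}$ and $\tau=t-1$, and go back $\min(k,t-1)$ steps. After $k$ steps, $P_i^kf_i\ge p^k$ everywhere. If time zero is reached after $j<k$ steps, use the second inequality and $(P_i^jf_i)(c)\ge p^j$. In both cases (12) implies
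$$\mathbb E\sum_i\varphi_i\le K\bar w.\tag{13}$$
For $t=0$, this is (12) itself.

*Step 3: invert the dynamics.* Sum (13) over all pairs $(c,b)$. By irreducibility, any difference of two coordinates of $L_i(Y_i)$ is a sum of at most $k$ differences along allowed moves. Hence, summing now over all agents,
$$\mathbb E\sum_{i=1}^n\sum_b\mathrm{Var}_s\big(L_i(Y_i)(b)-L_i(Y_i)(s_i)\big)\le K\bar w.$$
Put $h_i(b)=\exp[L_i(Y_i)(s_i)-L_i(Y_i)(b)]$. Since $P_ie^{-Y_i}=e^{-L_i(Y_i)}$,
$$Q_i(a)=P_i(s_i,a)\,(P_i^{-1}h_i)(a).$$
Assumption 3.2 gives $\mathbb E|Q-\mathbb E_sQ|^2\le K\bar w$. Finally, $\sigma^*(\cdot|s)=\mathbb E_s\xi$, so Lemma 4.5 yields
$$\mathbb E|\xi-\sigma^*(\cdot|s)|^2\le\mathbb E|\xi-\mathbb E_sQ|^2\le2\mathbb E|\xi-Q|^2+2\mathbb E|Q-\mathbb E_sQ|^2\le K\bar w.\qquad∎$$

*Proof (Theorem 4.2).* On their common support, $\pi_{V_i}/\pi^*\in[e^{-2\eta},e^{2\eta}]$. Hence $\sigma$ satisfies the hypothesis of Proposition 4.7, and $|\sigma(\cdot|s)-\sigma^*(\cdot|s)|^2\le Kn\eta^2$. Fix $t$, and write $s=s_t$ and $u=\sigma(\cdot|s)$. Then
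$$\mathbb E|u-\xi|^2\le K(\bar w+n\eta^2).\tag{14}$$
Lemma 4.4(b), applied to $u$ and to $\pi^*(\cdot|s)$, gives
$$D_{KL}(u\|\pi^*(\cdot|s))\le\Psi_s(u)-\min\Psi_s+K\bar w,\qquad\mathbb E_s\Psi_s(\xi)-\min\Psi_s\le K\bar w.\tag{15}$$

Consider the convex subset of $\mathcal M_s$ on which every allowed move has probability at least $\kappa'$. It contains $u$ and $\xi$. By Lemma 4.4(a), $\Psi_s$ is $K$-Lipschitz in $\ell_1$ on this subset, so $\Psi_s(u)-\Psi_s(\xi)\le K\sqrt n\,|u-\xi|$. With (14) and (15),
$$\mathbb E\,D_{KL}(u\|\pi^*(\cdot|s))\le K\big(\bar w+\sqrt{n\bar w}+n\eta\big).$$
Summing in (3) and using $w\le\beta kn$ proves the first bound.

Now let the cost be semiconcave. By Lemma 4.4(c), $\Psi_s(v)-K(1-\gamma)^{-1}|v|^2$ is concave on the same subset. The point $v=\xi+\frac\kappa2(\xi-u)$ lies in the subset, and $\xi=(1-\theta)v+\theta u$ for $\theta=\kappa/(2+\kappa)$. Since $\Psi_s(v)\ge\min\Psi_s$,
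$$\theta\big(\Psi_s(u)-\min\Psi_s\big)\le\Psi_s(\xi)-\min\Psi_s+\frac K{1-\gamma}|u-\xi|^2.$$
Take expectations, use (14) and (15), and sum in (3). ∎

**Remark 4.8.** For $t>k$, the proof of Proposition 4.7 does not use the initial law. From an arbitrary initial state, including an exactly balanced one, the per-step bounds therefore hold after the first $k+1$ moves.

## 5 Asynchronous Learning With Independent Rollouts

Theorem 4.2 requires estimates close to $V^*$. The evaluation step of `KLC-OPI` uses the $m$-step target
$$G=\sum_{t<m}\gamma^tq(s_t,\pi_V)+\gamma^mV(s_m).$$
The analysis in [1] takes the noise in this target to have mean zero. That is valid for trajectories drawn from $\pi_V$, for example with a shared random seed. Independent sampling introduces the following bias.

**Proposition 5.1.** *Suppose that all agents hold $V=V^*$ and sample their marginals independently, starting from $s_0=s$. Then*
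$$\mathbb E\,G-V^*(s)=\sum_{t<m}\gamma^t\,\mathbb E\,J(s_t),$$
*where $J(s)=D_{KL}(\pi^*(\cdot|s)\|\sigma^*(\cdot|s))+D_{KL}(\sigma^*(\cdot|s)\|\pi^*(\cdot|s))$. Thus $V^*$ is a fixed point of the expected update if and only if $\pi^*$ is a product policy.*

*Proof.* We have $q(s,\pi^*)=V^*(s)-\gamma\mathbb E_{\pi^*(\cdot|s)}V^*$. After telescoping, the bias at each step is $\gamma(\mathbb E_{\sigma^*}-\mathbb E_{\pi^*})V^*$. On the common support of the two laws, (1) writes $\gamma V^*(x)$ as $-\ln(\pi^*(x|s)/\sigma^*(x|s))$ plus a sum of functions of single coordinates. That sum has the same expectation under both laws. The remaining term gives $J$. ∎

The bias disappears from a one-step target when the expected control cost is replaced by the realized log-ratio. The agents generate rollouts by the rule of Section 4.1, from any starting states. For each observed transition $(s,s')$, agent $i$ uses its current estimate to set
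$$V_i(s)\leftarrow(1-\alpha)V_i(s)+\alpha\Big[C(s)+\ln\frac{\pi_{V_i}(s'|s)}{P_0(s'|s)}+\gamma V_i(s')\Big].\tag{16}$$
This is a form of real-time dynamic programming [18], and its convergence argument is standard. As in [1], each agent knows the model and stores a table over joint states.

**Corollary 5.2.** *Let the initial estimates be arbitrary. Let the learning rates $\alpha\in[0,1]$ depend on the agent, the state and the history, with infinite sum for each agent at each state. Then every $V_i$ converges to $V^*$ under (16). Under Assumptions 3.1–3.3, the limit superior of the loss of the executed policy satisfies the bounds of Theorem 4.2 with $\eta=0$.*

*Proof.* By (1), the bracket in (16) equals $\mathcal TV_i(s)$ for every possible $s'$, whatever the other agents do. Let $E=\|V_i-V^*\|_\infty$ at some time. By contraction, this norm never increases. Each later update replaces the absolute error $x$ at $s$ by at most $(1-\alpha)x+\alpha\gamma E$. The limit of the norm is therefore at most $\gamma E$. Since the time was arbitrary, the limit is zero. Now apply Theorem 4.2. ∎

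## 6 Examples and Lower Bounds

### 6.1 Singular Dynamics

**Theorem 6.1.** *Let all agents share a singular matrix $P$, and let Assumption 3.1 hold. For every $\gamma\in(0,1)$ there are costs with a concave extension, with $\beta$ independent of $n$ and $w=O(\sqrt n)$, such that*
$$\mathrm{Loss}(\sigma^*)\ge\frac{p^{k+1}n/16-O(\sqrt n)}{1-\gamma}.$$

*Proof.* Choose $v$ with $Pv=0$ and $\|v\|_\infty=1/2$. Define
$$z(x)=\tfrac12\prod_i(1+v(x_i))+\tfrac12\prod_i(1-v(x_i)),\qquad C=-\gamma^{-1}\ln z.$$
Both products are exponentials of linear functions of $\delta_x$. So $C$ has a concave extension whose gradients lie in a line segment with bounded entries, and its width is $O(\sqrt n)$.

Since $P_0z=1$, equation (1) gives $V^*=C$ and $\pi^*(x|s)=P_0(x|s)z(x)$. The two tilts cancel in every marginal, so $\sigma^*=P_0$. The $t$-th expectation in (3) is therefore
$$\mathbb E[-\ln z(s_{t+1})]\ge\mathbb E\min_\pm\sum_i-\ln\big(1\pm v(s_{i,t+1})\big).$$
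The coordinates of $s_{t+1}$ are independent. Each takes every value with probability at least $p^{k+1}$, and $\mathbb E\,v(s_{i,t+1})=0$. Since $-\ln(1+x)\ge-x+x^2/4$ for $|x|\le1/2$, both sums have mean at least $p^{k+1}n/16$. Their standard deviations are $O(\sqrt n)$. ∎

Theorems 4.2 and 6.1 together give the criterion in the title.

**Corollary 6.2.** *Fix $\gamma\in(0,1)$ and a common matrix $P$, and let Assumption 3.1 hold with fixed $p$. Then $\mathrm{Loss}(\sigma^*)=o(n)$ for every sequence of costs with bounded $\beta$ and $w=o(n)$ if and only if $P$ is invertible.*

### 6.2 Sharpness of the Rates

Let the sub-states be $\pm1$, let each agent keep its sub-state with probability $0.9$, and let $\rho$ be uniform. Assumptions 3.1 and 3.2 hold.

**Theorem 6.3.** *Fix $\gamma\in(0,1)$. There are $\beta,c_0,d_0>0$ such that, for all even $d\ge d_0$ and all multiples $n$ of $d$, the following hold with $w=\beta n\sqrt{2/d}$.*

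*(a) Some semiconcave cost of width $w$ has $\mathrm{Loss}(\sigma^*)\ge c_0w$.*

*(b) Some cost of width $w$ has $\mathrm{Loss}(\sigma^*)\ge c_0\sqrt{nw}$.*

*Proof.* Split the agents into $n/d$ teams of size $d$. Each team pays a $\beta$-Lipschitz function of the sum $M$ of its sub-states. Assumption 3.3 holds with the stated $w$, using the vectors $g_i(a)=a\zeta_i$ with $\zeta_i\in[-\beta,\beta]$ constant on each team. The teams decouple. It suffices to bound the $t=0$ term of (3) for one team from below, by a multiple of $d^{1/2}$ in (a) and of $d^{3/4}$ in (b).

Let $M'$ be the next value of $M$. It has the same mean $\mu$ under $\pi^*$ and $\sigma^*$. By Chebyshev's inequality, the event $\mathcal A=\{|M'-\mu|\le2\sqrt d\}$ has probability at least $3/4$ under $\sigma^*$. By data processing,
$$D_{KL}(\sigma^*\|\pi^*)\ge\tfrac34\ln\frac1{\pi^*(\mathcal A)}-\ln2.\tag{17}$$

(a) Take the concave cost $-\theta|M|$ with $\theta=\ln3+3/\gamma$. It rewards the team for gathering at either of two stags. By (1), flipping one sub-state changes $V^*-C$ by at most $\ln9$. Hence
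$$\big|V^*(M)-V^*(0)+\theta|M|\big|\le|M|\ln3.$$
At $M=0$, symmetry gives $\mu=0$. Keeping only the all-plus successor in the normalizer of (1),
$$\pi^*(\mathcal A)\le\frac{e^{O(\sqrt d)}}{10^{-d}e^{3d}}=e^{-\Omega(d)}.$$
The event $M=0$ has initial probability $\Omega(d^{-1/2})$. So (17) gives a loss of $\Omega(d^{1/2})$.

(b) Put $r=0.8$ and $h=d^{-1/4}$. For integers $|j|\le1/(2h)$, let $\tau_j=\tanh(jh)/r$, so that $|\tau_j|<0.6$. Define
$$z_0(x)=\sum_je^{-5j^2}\cosh(jh)^d\prod_{i=1}^d(1+\tau_jx_i).$$
The uncontrolled mean of $1+\tau_jx_i$ is $1+r\tau_js_i=e^{jhs_i}/\cosh(jh)$. Hence the law $\pi_0\propto P_0(\cdot|s)z_0$ is a mixture of product laws, with weights proportional to
$$\exp\big[-5(j-hM/10)^2\big].\tag{18}$$
In component $j$, the mean of $x_i$ is $(rs_i+\tau_j)/(1+r\tau_js_i)$. The mean of $M'$ in that component is therefore within $|M|$ of
$$a_j=\frac{d(1-r^2)}{2r}\sinh(2jh).$$
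Consecutive values $a_j$ are between $0.45\,d^{3/4}$ and $0.7\,d^{3/4}$ apart. Set
$$\Lambda=\bigcup_j[a_j-d^{2/3},a_j+d^{2/3}],\qquad z(x)=z_0(x)\,e^{-\mathrm{dist}(M(x),\Lambda)},\qquad C=-\gamma^{-1}\ln z+\ln P_0z.$$
By (1), $V^*=-\gamma^{-1}\ln z$ and $\pi^*\propto P_0(\cdot|s)z$. The cost is a function of $M$ whose increments are bounded independently of $d$, and we extend it by linear interpolation.

Suppose $|M|\le\sqrt d$. Hoeffding's inequality in each component gives $\pi_0(M'\notin\Lambda)\le e^{-\Omega(d^{1/3})}$. Thus the means of $M'$ under $\pi_0$ and $\pi^*$ differ by $o(1)$, and for large $d$,
$$\pi^*(x|s)\le2e^{-\mathrm{dist}(M(x),\Lambda)}\pi_0(x).\tag{19}$$

Suppose also that $hM/10$ is within $0.01$ of $j+\frac12$ for some integer $j$. By (18), components $j$ and $j+1$ each have weight at least $0.47$. The other components shift the mean by at most $0.01\,d^{3/4}$. For large $d$, every point within $2\sqrt d$ of $\mu$ is then at distance at least $0.1\,d^{3/4}$ from $\Lambda$. By (17) and (19), the divergence is $\Omega(d^{3/4})$.

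A constant fraction of the even integers in $[-\sqrt d,\sqrt d]$ satisfy the condition on $hM/10$. Each has initial probability $\Omega(d^{-1/2})$. The loss of one team is therefore $\Omega(d^{3/4})$. ∎

## 7 Conclusion

We determined when a large team can execute the optimal KL control policy by sampling its marginals independently. The setting has independent irreducible local dynamics with self-loops, independent initial sub-states with full support, and costs with bounded differences and sublinear width. For a common local transition matrix, the per-agent loss vanishes for all such costs exactly when that matrix is invertible. In the invertible case the total loss is $O(\sqrt{nw})$, or $O(w)$ for semiconcave costs, and two-state examples attain both rates. Agents with different initial estimates and learning rates reach these guarantees asymptotically with the one-step update (16).

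The analysis does not cover uncontrolled dynamics that couple the agents, multi-step targets, or function approximation. It also leaves open whether, for costs of width proportional to $n$, the per-agent loss vanishes uniformly in $n$ in the continuous-time limit.
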